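\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cov}{\operatorname{cov}}

\title{An elementary proof of the limit theorem for U-statistics of overlapping spacings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Singh and Misra obtained the limiting normal law of second order U-statistics of overlapping spacings, under uniformity and under local alternatives. We give a short proof. For a smooth product kernel the statistic is essentially the square of an average, and the result follows from Taylor's formula. A continuity estimate then extends it to all kernels. No conditional characteristic function, Hoeffding decomposition, or earlier limit theorem for spacings or U-statistics is needed, and the kernel does not have to be differentiable. We also deduce the local optimality of Gini's mean squared difference test.
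\end{abstract}

\section{Introduction}
A simple goodness of fit hypothesis about a continuous distribution can always be transformed into the hypothesis $H_0$ that independent and identically distributed (iid) observations $X_1,\ldots,X_{n-1}$ are uniform on $[0,1]$. Many tests of $H_0$ use the gaps between the order statistics $0=X_{0:n}\le X_{1:n}\le\cdots\le X_{n:n}=1$. Fix an integer $m\ge1$ and put $N=n-m+1$. The overlapping $m$-spacings are
\[
D_j=X_{j+m-1:n}-X_{j-1:n},\qquad j=1,\ldots,N,
\]
and a symmetric Borel kernel $h:[0,\infty)^2\to\mathbb R$ defines the U-statistic
\[
W_n(h)=\binom N2^{-1}\sum_{1\le i<j\le N}h(nD_i,nD_j).
\]
The kernels $|x-y|$ and $(x-y)^2$ give Gini's mean difference and mean squared difference.

For sums $\sum_jg(nD_j)$, asymptotic normality under $H_0$ goes back to \citet{lecam} for $m=1$ and to \citet{holst} for general $m$. \citet{cressie} and \citet{kuo} treated alternatives at distance $n^{-1/4}$ and found the Greenwood statistic, $g(x)=x^2$, to be optimal. \citet{mir24,mir25} allowed $m$ to grow with $n$. U-statistics of simple and of disjoint spacings were studied by \citet{tunga,tungb}. For overlapping spacings, \citet{sm} found the limit law of $W_n(h)$ under $H_0$ and under local alternatives, and concluded that $(x-y)^2$ is an optimal kernel.

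Their proof, which is the only one we know of for $W_n(h)$, follows Le Cam and Holst. The characteristic function of a truncated statistic is written as a Fourier integral, and the central limit theorem for U-statistics of finitely dependent variables is applied to the integrand. The truncation is then removed by reference to Holst's argument. Local alternatives are handled by a second order expansion of $h$, whose terms are treated one at a time.

This article uses instead the fact that $W_n(h)$ is linear in $h$. It suffices to treat kernels $\phi(x)\phi(y)$ with $\phi$ smooth, and to show that a kernel of small norm has small fluctuations. For the latter we cut the sum into six pieces, each involving at most three quarters of the simple spacings, and compare each piece with its analogue for independent variables. The comparison may lose a constant factor, so a crude density bound is enough. The only central limit theorem used is that of \citet{hr} for sums of stationary finitely dependent variables.

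Several ingredients have been used before. Leaving out a fixed fraction of the spacings is Le Cam's idea, and linearizing a smooth statistic in a random scale factor is classical \citep[see][]{pyke}. Density ratio bounds for uniform spacings appear in \citet{df} and \citet{dsw}, and \citet{rv} compared uniform spacings with exponential variables through relative entropy. \citet{mir25} computes the mean of a sum under alternatives by differentiating the gamma density, as we do in Lemma~\ref{mean}.

Section 2 contains the complete proof under $H_0$. Section 3 carries the same two steps over to local alternatives, and Section 4 identifies the optimal test. Theorems 1--3 below contain the theorems with the same numbers in \citet{sm}.

\section{Asymptotic distribution under the null hypothesis}
Let $Z_1,Z_2,\ldots$ be iid standard exponential variables. Put $\bar Z=n^{-1}\sum_{i\le n}Z_i$ and $\zeta_j=Z_j+\cdots+Z_{j+m-1}$, and let $\gamma_k(x)=x^{k-1}e^{-x}/(k-1)!$, $x>0$, be the gamma density. We realize the uniform order statistics as
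\begin{equation}\label{rep}
U_{i:n}=(Z_1+\cdots+Z_i)/(n\bar Z),
\end{equation}
so that $nD_j=\zeta_j/\bar Z$ under $H_0$. We write $Y_i=n(X_{i:n}-X_{i-1:n})$ for the scaled simple spacings, and $Y_I=(Y_i)_{i\in I}$. The only assumption on the kernel is the following.
\begin{itemize}
\item[\textbf{A1.}] $\E|h(\zeta_1,\zeta_j)|^3<\infty$ for $j=2,\ldots,m+1$.
\end{itemize}
Equivalently, $h\in L^3(\pi)$, where $\pi$ is the sum of the laws of these $m$ pairs. This is a finite symmetric measure on $(0,\infty)^2$, and $\|h\|$ denotes the norm in $L^3(\pi)$. Throughout, $n$ is large. Constants $C$ depend on neither $n$ nor $h$, whereas $O$ and $o$ terms may depend on $h$.

Define $\theta=\E h(\zeta_1,\zeta_{m+1})$, $g(x)=\E h(x,\zeta_1)$ and
\[
A=\sum_{j=1}^{2m-1}\cov\big(g(\zeta_m),g(\zeta_j)\big),\qquad B=\cov\big(g(\zeta_1),\zeta_1\big),\qquad \sigma_h^2=4(A-B^2).
\]
\citet{sm} write $A=\sum_{j\le2m}\cov(h(\zeta_m,\zeta_{4m}),h(\zeta_j,\zeta_{6m}))$ and $B=\cov(h(\zeta_1,\zeta_{m+1}),\zeta_1)$. Integrating out the independent arguments shows that these are the same constants.

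On square integrable sequences of the form $\xi_j=\psi(Z_j,\ldots,Z_{j+m-1})$, consider the symmetric nonnegative definite form
\[
\langle\xi,\xi'\rangle=\lim_{n\to\infty}\frac1n\cov\Big(\sum_{j\le n}\xi_j,\sum_{j\le n}\xi'_j\Big)=\sum_{j=1}^{2m-1}\cov(\xi_m,\xi'_j).
\]
The theorem of \citet{hr} gives $n^{-1/2}\sum_{j\le n}\xi_j\xrightarrow{d}\mathcal N(0,\langle\xi,\xi\rangle)$ whenever $\E\xi_1=0$ and $\E|\xi_1|^3<\infty$. Put
\[
\eta_j=g(\zeta_j)-\theta-B(Z_j-1),\qquad \Lambda_n(h)=\frac2{\sqrt n}\sum_{j\le N}\eta_j .
\]
Since $\langle g(\zeta),Z\rangle=B$ and $\langle Z,Z\rangle=1$, we have $\langle\eta,\eta\rangle=A-B^2$. The $\eta_j$ are centred and $(m-1)$-dependent, with $\E|\eta_1|^3\le C\|h\|^3$. Therefore
\begin{equation}\label{clt}
\Lambda_n(h)\xrightarrow{d}\mathcal N(0,\sigma_h^2)\qquad\text{and}\qquad \E|\Lambda_n(h)|\le C\|h\|.
\end{equation}
It remains to show that $R_n(h)=\sqrt n\,(W_n(h)-\theta)-\Lambda_n(h)$, which is linear in $h$, tends to zero. We begin with product kernels.

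\begin{lemma}\label{product}
Let $h(x,y)=\phi(x)\phi(y)$ with $\phi\in C_c^\infty(0,\infty)$. Under $H_0$, $R_n(h)\xrightarrow{p}0$.
\end{lemma}
\begin{proof}
Put $c=\E\phi(\zeta_1)$ and $b=\E[\zeta_1\phi'(\zeta_1)]$. Integration by parts gives $b=\cov(\phi(\zeta_1),\zeta_1)$. Hence $\theta=c^2$ and $\eta_j=c\,\xi_j$, where $\xi_j=\phi(\zeta_j)-c-b(Z_j-1)$. Since $x^2\phi''(x)$ is bounded,
\begin{equation}\label{taylor}
\phi(tx)=\phi(sx)+(t-s)\,x\phi'(x)+O\big(|t-s|\,(|s-1|+|t-1|)\big)
\end{equation}
uniformly in $x\ge0$ and $s,t\ge1/2$. Take $x=\zeta_j$, $s=1$ and $t=1/\bar Z=1-(\bar Z-1)+O_p(1/n)$, and average over $j$. By the law of large numbers for $\zeta_j\phi'(\zeta_j)$,
\[
\bar\phi:=\frac1N\sum_{j\le N}\phi(nD_j)=c+\frac1N\sum_{j\le N}\xi_j+o_p(n^{-1/2}).
\]
As $W_n(h)=\bar\phi^{\,2}+O(1/n)$, squaring this relation proves the lemma.
\end{proof}

The next result is the continuity estimate.

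\begin{lemma}\label{cont}
Under $H_0$ and \textbf{A1}, $\sqrt n\,\E|W_n(h)-\theta|\le C\|h\|$.
\end{lemma}
\begin{proof}
Divide $\{1,\ldots,N\}$ into three intervals of length at most $\lceil N/3\rceil$. Sort the pairs $i<j$ into six classes according to the intervals containing $i$ and $j$. The terms of one class $\mathcal P$ depend only on $Y_I$, for a set $I$ with $|I|\le2(\lceil N/3\rceil+m)\le3n/4$.

The vector $(Y_1,\ldots,Y_n)$ is uniform on a simplex, so it has the law of $(Z_1,\ldots,Z_n)$ given $\bar Z=1$. With $k=n-|I|\ge n/4$, the density of $Y_I$ relative to the law of $Z_I$ is therefore
\[
\frac{\gamma_k(n-\sum_{i\in I}y_i)}{\gamma_n(n)}\le\frac{\gamma_k(k-1)}{\gamma_n(n)}\le C,
\]
by Stirling's formula. Consequently
\[
\E\Big(\sum_{\mathcal P}[h(nD_i,nD_j)-\theta]\Big)^2\le C\,\E\Big(\sum_{\mathcal P}[h(\zeta_i,\zeta_j)-\theta]\Big)^2.
\]
Expand the square on the right. A term vanishes if its four indices are at mutual distances at least $m$. There are at most $Cn^3$ other terms, each bounded by $C\|h\|^2$. Taking square roots and adding the six classes gives the result.
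\end{proof}

The null distribution follows from these two lemmas.

\begin{thm}\label{null}
Under $H_0$ and \textbf{A1},
\[
\sqrt n\,\big(W_n(h)-\theta\big)=\Lambda_n(h)+o_p(1)\xrightarrow{d}\mathcal N\big(0,\,4(A-B^2)\big).
\]
\end{thm}
\begin{proof}
Let $\mathcal S$ be the linear span of the kernels in Lemma~\ref{product}. The products $\phi(x)\psi(y)$ with $\phi,\psi\in C_c^\infty(0,\infty)$ approximate indicators of open rectangles, so they span a dense subspace of $L^3(\pi)$. Their symmetrizations lie in $\mathcal S$ by polarization. Hence $h$ can be approximated in norm by kernels $h_0\in\mathcal S$. By linearity, Lemmas~\ref{product} and~\ref{cont}, and \eqref{clt},
\[
\limsup_nP\big(|R_n(h)|>2\varepsilon\big)\le\limsup_nP\big(|R_n(h-h_0)|>\varepsilon\big)\le C\|h-h_0\|/\varepsilon
\]
for every $\varepsilon>0$. Let $h_0\to h$.
\end{proof}

\section{Asymptotic distribution under local alternatives}
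In this section the observations have distribution function
\begin{equation}\label{alt}
F_n(x)=x+n^{-1/4}L_n(x),\qquad L_n(0)=L_n(1)=0,\quad |L_n''|\le C,\quad \int_0^1(L_n')^2\to J.
\end{equation}
\citet{sm} assume that $L_n$, $L_n'$ and $L_n''$ converge uniformly, at rate $o(n^{-1/4})$, to $L$, $L'$ and $L''$ for some $L\in C^2[0,1]$. This implies \eqref{alt} with $J=\int_0^1(L')^2$.

Let $f=F_n'$ and $q=(F_n^{-1})'=1/(f\circ F_n^{-1})$. Rolle's theorem gives $|L_n'|\le C$, so
\begin{equation}\label{q}
|q-1|+|q'|\le Cn^{-1/4},\qquad \int_0^1(q-1)=0,\qquad \sqrt n\int_0^1(q-1)^2=\int_0^1\frac{(L_n')^2}{f}\to J.
\end{equation}
We shall compare the $Y_i$ with the independent variables $\tilde Y_i=a_iZ_i$, where $a_i=q(i/n)$. Put
\[
\tilde\zeta_j=\tilde Y_j+\cdots+\tilde Y_{j+m-1},\qquad
\theta_n=\binom N2^{-1}\sum_{i<j}\E h(\tilde\zeta_i,\tilde\zeta_j),\qquad K(s,t)=\E h(s\zeta_1,t\zeta_{m+1}).
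\]
Further, let $Q_r(x)=(x-r)^2-2(x-r)-r=(x-r-1)^2-(r+1)$. Then $\E Q_m(\zeta_1)=0$, and we set
\[
\mu_h=J\,\E[g(\zeta_1)Q_m(\zeta_1)]
=\frac J2\cov\big(h(\zeta_1,\zeta_{m+1}),\,(\zeta_1-m-1)^2+(\zeta_{m+1}-m-1)^2\big).
\]
The first lemma gives the moments in the independent model.

\begin{lemma}\label{mean}
Under \textbf{A1}, $\E h^2(\tilde\zeta_i,\tilde\zeta_j)\le C\|h\|^2$ for all $i<j$, and
\begin{equation}\label{thetan}
\theta_n=\frac1{N^2}\sum_{i,j\le N}K(a_i,a_j)+O(1/n)=\theta+\frac{\mu_h+o(1)}{\sqrt n}.
\end{equation}
\end{lemma}
\begin{proof}
The density of $sZ_1$ relative to the law of $Z_1$ is $\ell_s(z)=s^{-1}e^{(1-1/s)z}$. For $|s-1|\le1/4$, it and its first three derivatives in $s$ are bounded by $Ce^{z/4}$, and $e^{Z_1/4}$ has a finite third moment. A pair $(\tilde\zeta_i,\tilde\zeta_j)$ involves at most $2m$ exponential variables, so H\"older's inequality with exponents $3/2$ and $3$ gives the first claim. The same bounds show that
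\[
\E h\Big(\sum_{i\le m}s_iZ_i,\sum_{m<i\le2m}s_iZ_i\Big)=\E\Big[h(\zeta_1,\zeta_{m+1})\prod_{i\le 2m}\ell_{s_i}(Z_i)\Big]
\]
is a $C^3$ function of $(s_1,\ldots,s_{2m})$ near $(1,\ldots,1)$. Since $|a_{i+1}-a_i|\le C/n$, it follows that $\E h(\tilde\zeta_i,\tilde\zeta_j)=K(a_i,a_j)+O(1/n)$ uniformly for $j-i\ge m$. Only $O(n)$ pairs remain, so the first equality in \eqref{thetan} holds.

The Riemann sum in \eqref{thetan} equals $\int_0^1\!\int_0^1K(q(u),q(v))\,du\,dv+O(1/n)$. Expand the symmetric function $K$ at $(1,1)$. By \eqref{q} the linear and mixed terms integrate to zero, which leaves
\[
\theta+K_{ss}(1,1)\int_0^1(q-1)^2+O(n^{-3/4}).
\]
Finally, differentiating $K(s,1)=\int g(x)s^{-1}\gamma_m(x/s)\,dx$ twice gives $K_{ss}(1,1)=\E[g(\zeta_1)Q_m(\zeta_1)]$.
\end{proof}

The second lemma replaces the density bound used in Lemma~\ref{cont}.

\begin{lemma}\label{compare}
Under \eqref{alt}, for every index set $I$ with $|I|\le3n/4$, every Borel set $G$ and every $t>0$,
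\[
P(Y_I\in G)\le C/t+Ce^t\,P(\tilde Y_I\in G).
\]
\end{lemma}
\begin{proof}
Give the simplex $\{y\ge0:\sum_{i\le n} y_i=n\}$ the Lebesgue measure of any $n-1$ of its coordinates, and define on it
\[
p(y)=\frac{e^{-n}}{\gamma_n(n)}\prod_{i<n}f\Big(\frac{y_1+\cdots+y_i}n\Big),\qquad
\tilde p(y)=\frac1{\gamma_n(n)}\prod_{i\le n}\frac{e^{-y_i/a_i}}{a_i}.
\]
Then $p$ is the density of $Y=(Y_1,\ldots,Y_n)$. Let $k=n-|I|\ge n/4$. Since $a_i\ge1/2$, the inversion formula bounds the density of $\sum_{i\notin I}\tilde Y_i$ by
\[
\int_{\mathbb R}(1+u^2/4)^{-k/2}\,du\le\int_{\mathbb R}(1+ku^2/8)^{-1}\,du\le C\gamma_n(n).
\]
Integrating out the coordinates outside $I$, we get
\begin{equation}\label{dom}
\int_{\{y_I\in G\}}\tilde p\le C\,P(\tilde Y_I\in G),\qquad\text{and in particular}\quad\int\tilde p\le C.
\end{equation}
Thus $P(Y_I\in G)\le P(\lambda>t)+Ce^tP(\tilde Y_I\in G)$, where
\[
\lambda=\log\frac{p(Y)}{\tilde p(Y)}=\sum_{i<n}\log f(X_i)+\sum_{i\le n}\Big(\frac{Y_i}{a_i}-1+\log a_i\Big).
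\]
By Markov's inequality it suffices to prove $\E\lambda^+\le C$. As $\E\lambda^-\le\E e^{-\lambda}=\int\tilde p\le C$, we need only show that $\E\lambda\le C$.

Let $\beta_i(u)=nP(U_{i-1:n}\le u<U_{i:n})=n\binom{n-1}{i-1}u^{i-1}(1-u)^{n-i}$. This is the $\mathrm{Beta}(i,n-i+1)$ density, so $\int(u-i/n)^2\beta_i(u)\,du\le C/n$. Also $\sum_i\beta_i=n$. Writing $X_{i:n}=F_n^{-1}(U_{i:n})$, we have $Y_i=n\int_{U_{i-1:n}}^{U_{i:n}}q$, and hence $\E Y_i=\int q\beta_i$. Since $\int f\log f\ge0$,
\[
\sum_{i<n}\E\log f(X_i)\le n\int f\log f=-n\int\log q=-\sum_{i\le n}\int\beta_i\log q.
\]
Using \eqref{q}, we conclude that
\[
\E\lambda\le\sum_{i\le n}\int\Big(\frac q{a_i}-1-\log\frac q{a_i}\Big)\beta_i\le C\sum_{i\le n}\int(q-a_i)^2\beta_i\le Cn^{-1/2}.\qedhere
\]
\end{proof}

We can now repeat the two steps of Section 2.

\begin{thm}\label{local}
Under the alternatives \eqref{alt} and assumption \textbf{A1},
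\[
\sqrt n\,\big(W_n(h)-\theta\big)\xrightarrow{d}\mathcal N(\mu_h,\sigma_h^2).
\]
\end{thm}
\begin{proof}
Take $X_{i:n}=F_n^{-1}(U_{i:n})$ with $U_{i:n}$ as in \eqref{rep}. By \eqref{clt} and \eqref{thetan}, it suffices to show that $\tilde R_n(h)=\sqrt n\,(W_n(h)-\theta_n)-\Lambda_n(h)$ tends to zero in probability. This quantity is again linear in $h$.

First let $h(x,y)=\phi(x)\phi(y)$, with the notation of Lemma~\ref{product}. By the mean value theorem, $nD_j=q(u_j)\zeta_j/\bar Z$ for some $u_j\in[U_{j-1:n},U_{j+m-1:n}]$. Kolmogorov's maximal inequality gives $\max_j|u_j-j/n|=O_p(n^{-1/2})$. So, by \eqref{q} and \eqref{taylor}, uniformly in $j$,
\begin{align*}
q(u_j)/\bar Z&=a_j-(\bar Z-1)+O_p(n^{-3/4}),\\
\phi(nD_j)&=\phi(a_j\zeta_j)-(\bar Z-1)\,\zeta_j\phi'(\zeta_j)+O_p(n^{-3/4}).
\end{align*}
Put $c_n=N^{-1}\sum_{j\le N}\E\phi(a_j\zeta_1)$, so that $c_n\to c$. The differences $\phi(a_j\zeta_j)-\phi(\zeta_j)$ are $(m-1)$-dependent and uniformly $O(n^{-1/4})$, so their average is $c_n-c+O_p(n^{-3/4})$. Hence
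\[
\bar\phi=c_n+\frac1N\sum_{j\le N}\xi_j+o_p(n^{-1/2}).
\]
By \eqref{thetan}, $\theta_n=c_n^2+O(1/n)$, and squaring gives $\tilde R_n(h)\xrightarrow{p}0$.

Now let $h$ be any kernel satisfying \textbf{A1}, and let $\mathcal P$ be one of the six classes in Lemma~\ref{cont}. The count made there and Lemma~\ref{mean} show that $\sum_{\mathcal P}h(\tilde\zeta_i,\tilde\zeta_j)$ has variance at most $Cn^3\|h\|^2$. Applying Chebyshev's inequality and Lemma~\ref{compare} to each class, we get
\[
P\big(\sqrt n\,|W_n(h)-\theta_n|>\varepsilon\big)\le C/t+Ce^t\|h\|^2/\varepsilon^2.
\]
We use this bound and \eqref{clt} for $h-h_0$, where $h_0\in\mathcal S$. Since $\tilde R_n(h_0)\xrightarrow{p}0$,
\[
\limsup_nP\big(|\tilde R_n(h)|>3\varepsilon\big)\le C/t+Ce^t\|h-h_0\|^2/\varepsilon^2+C\|h-h_0\|/\varepsilon.
\]
Let $h_0\to h$ and then $t\to\infty$.
\end{proof}

\noindent\textbf{Remark:} \citet{sm} state this theorem for twice differentiable kernels. Theorem~\ref{local} also covers $|x-y|$ and discontinuous kernels. Even for smooth kernels, a term by term expansion of $h$ needs integrability that \textbf{A1} does not provide. For example, $h(x,y)=\sin e^x+\sin e^y$ is smooth and bounded, but $\E|\zeta_1h_x(\zeta_1,\zeta_{m+1})|=\infty$. Lemma~\ref{compare} is what makes further conditions unnecessary.

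\section{The asymptotically locally most powerful test}
Suppose that $\sigma_h>0$. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. By Theorems~\ref{null} and~\ref{local}, the test that rejects $H_0$ when $\sqrt n\,(W_n(h)-\theta)>z_\alpha\sigma_h$ has asymptotic level $\alpha$ and limiting power $\Phi(\mu_h/\sigma_h-z_\alpha)$. Its efficacy is $\mu_h^2/\sigma_h^2$.

Like \citet{sm}, we bound the efficacy by the Cauchy--Schwarz inequality. We apply it to the form $\langle\cdot,\cdot\rangle$ rather than to the ordinary covariance, because this is the form that defines $\sigma_h^2$. The conditional expectations computed below are a classical property of Laguerre polynomials \citep[cf.][]{eagleson}.

\begin{lemma}\label{eff}
Under \textbf{A1},
\[
\mu_h^2\le\frac{3m(m+1)}{2(2m+1)}\,J^2\sigma_h^2.
\]
Equality holds for $h(x,y)=(x-y)^2$, for which $\theta=2m$, $\mu_h=2m(m+1)J$ and $\sigma_h^2=8m(m+1)(2m+1)/3$.
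\end{lemma}
\begin{proof}
Write $Q=Q_m$. The central moments of $\zeta_1$ of orders two, three and four are $m$, $2m$ and $3m^2+6m$. Hence $\langle Q(\zeta),Z\rangle=\cov(Q(\zeta_1),\zeta_1)=0$ and $\E Q^2(\zeta_1)=2m(m+1)$.

Suppose that $\zeta_j$ and $\zeta_m$ have $r\ge1$ summands in common, with sum $S$. Integrating out the other summands of $\zeta_j$ turns $Q(\zeta_j)$ into $Q_r(S)=S^2-2(r+1)S+r(r+1)$. The ratio $S/\zeta_m$ is independent of $\zeta_m$, and its first two moments are $r/m$ and $r(r+1)/(m(m+1))$. Therefore
\[
\E[Q(\zeta_j)\mid\zeta_m]=\frac{r(r+1)}{m(m+1)}\,Q(\zeta_m).
\]
Over $j=1,\ldots,2m-1$ these factors add up to $\kappa=(2m+1)/3$. It follows that
\[
\langle\eta,Q(\zeta)\rangle=\kappa\,\E[g(\zeta_1)Q(\zeta_1)],\qquad \langle Q(\zeta),Q(\zeta)\rangle=2\kappa\,m(m+1).
\]
Since $\langle\eta,\eta\rangle=\sigma_h^2/4$, the Cauchy--Schwarz inequality gives the bound.

For $h(x,y)=(x-y)^2$ we have $g(x)=Q(x)+2x$. Thus $\theta=B=2m$, $\mu_h=2m(m+1)J$ and $\eta_j=Q(\zeta_j)+2(\zeta_j-mZ_j)$. The partial sums of $\zeta_j-mZ_j$ telescope and have bounded variance, so $\sigma_h^2=4\langle Q(\zeta),Q(\zeta)\rangle=8\kappa\,m(m+1)$. These values give equality.
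\end{proof}

Theorems~\ref{null} and~\ref{local} and Lemma~\ref{eff} together give the optimality result.

\begin{thm}
Among the tests based on $W_n(h)$, with $h$ satisfying \textbf{A1} and $\sigma_h>0$, the test that rejects for large values of Gini's mean squared difference is asymptotically locally most powerful against \eqref{alt}. Its efficacy is $3m(m+1)J^2/(2(2m+1))$, and
\[
\sqrt n\,\bigg(\binom N2^{-1}\sum_{i<j}(nD_i-nD_j)^2-2m\bigg)\xrightarrow{d}\mathcal N\Big(2m(m+1)J,\ \frac{8m(m+1)(2m+1)}3\Big),
\]
with $J=0$ under $H_0$.
\end{thm}

\section{Conclusion}
The limit theorem for U-statistics of overlapping spacings reduces to Taylor's formula for product kernels and one continuity estimate. The estimate comes from a bounded density ratio under the null hypothesis, and from a bound on an expected log density ratio under local alternatives. This proves the three theorems of \citet{sm} under their moment condition, with no smoothness of the kernel and with weaker conditions on the alternatives. As in their work, $m$ is fixed; we have not considered orders that grow with $n$.

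\end{document}
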